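# Action Thresholds for Leading a Best-Response Teammate with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an ad hoc team can sometimes improve the team's play only by changing what a teammate expects of it. We study a repeated common-payoff game in which a leader with $x$ actions guides a teammate with $y$ actions. The teammate best responds to the leader's last $n$ actions, breaking ties in a fixed order. Stone, Kaminka and Rosenschein bounded the length of an optimal leading sequence for $n=1$ and conjectured a bound linear in $n$. We prove that a shortest optimal sequence has length $O(xn\log(2n))$ if $y\le2$, and $O(n^9\log(2n))$ if $x\le3$, whatever the payoffs. Both thresholds are sharp. With $y=3$ or with $x=4$, and a sufficiently large constant number of actions for the other agent, payoffs depending on $n$ can force length $2^{\Omega(n)}$. This decides between polynomial and exponential worst-case growth for all but finitely many matrix shapes.

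## 1 Introduction

Agents that meet without prior coordination may share a goal but have no way to discuss it. Consider a robot whose partner watches its recent behavior and does whatever fits that behavior best. The robot can move the pair to a better routine, but every demonstration has a price. How long can the cheapest demonstration be?

Stone, Kaminka and Rosenschein [1] posed this question for a leader, *Agent A*, with $x$ actions, and a teammate, *Agent B*, with $y$ actions and memory $n$. For $n=1$ they proved the tight bound $\min(x,y)$. For larger $n$ they gave examples of length $(\min(x,y)-1)n+1$ and conjectured that none is longer. The general upper bound, obtained by counting histories, is $x^n$.

In this paper we ask for which matrix shapes their theorem extends to a bound polynomial in the memory. Assuming that ties are broken in a fixed order, we show that it extends whenever $y\le2$ or $x\le3$. One more action on either side permits exponential length, even when the other dimension is a large constant. The payoffs in these examples depend on $n$, but their dimensions do not.

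Section 2 fixes the model and gives a small example. Section 3 proves the two upper bounds and then the two lower bounds. Section 4 discusses related work, and Section 5 concludes.

## 2 Formalism and Example

Agent A selects rows and Agent B selects columns of an $x\times y$ payoff matrix $M$ with largest entry $m^*$. The *cost* of a joint action is $C(a,b)=m^*-M(a,b)\ge0$. We write $C_b$ for column $b$ of $C$, and $\star$ for a row containing a zero cost.

We also call rows *letters*. A *history* is the word formed by Agent A's last $n$ actions, oldest first. Its *count vector* $p$ records how often each letter occurs. Agent B's *response* $BR(p)$ minimizes $C_b\cdot p$, with ties broken by a fixed order on the columns. Random actions are treated in Section 3.5.

Starting from a given history, step $t\ge1$ *writes* a letter $a_t$ and *erases* $a_{t-n}$. It changes the count vector from $p_{t-1}$ to $p_t$ and costs $c_t=C(a_t,b_t)$, where $b_t=BR(p_{t-1})$. A sequence is *optimal* if it minimizes $\sum_t c_t$. Optimal sequences exist, because repeating $\star$ is free after $n$ steps and only finitely many total costs lie below any bound.

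The *length* of a sequence is the last $t$ with $c_t>0$, or $0$ if there is none. Let $T(x,y,n)$ be the maximum, over matrices and initial histories, of the length of a shortest optimal sequence. The lengths in [1] also count the starting joint action, so the conjecture there reads $T\le(\min(x,y)-1)n$.

Duplicating actions shows that $T$ is nondecreasing in $x$ and $y$. As in [1], the steps between two equal histories can be removed, so $T<x^n$.

For example, take $n=2$, the history $ef$, and these costs.

| | $b_0$ | $b_1$ |
|---|---|---|
| $e$ | 50 | 20 |
| $f$ | 20 | 40 |
| $u$ | 11 | 1 |
| $v$ | 1 | 10 |
| $\star$ | 5 | 0 |

The sequence $u,v,u,\star,\star,\dots$ costs $3$. A sequence costing at most $3$ can play only $v$ against $b_0$, and only $u$ or $\star$ against $b_1$. Playing $\star$ at step 1 or step 3 then leads to $vv$, which it can never leave. The optimal length is therefore $3$, whereas the conjecture allows $2$.

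## 3 Lengths of Optimal Sequences and Analysis

For the upper bounds, fix a shortest optimal sequence, of length $\ell$. Its remaining cost $V_t=\sum_{u>t}c_u$ is the optimal cost from the history at time $t$.

**Lemma 1.** *If $V_{t+R}\le V_t/2$ for all $t$, and the $c_t$ take at most $D$ positive values, then $\ell\le RD\log_2(4R)$.*

*Proof.* For each multiple $t<\ell$ of $R$, one of the next $R$ steps has a cost $c$ with $c\le V_t\le2Rc$. By halving, one value of $c$ serves at most $1+\log_2(2R)$ such multiples. ∎

### 3.1 Teammate with Two Actions

**Theorem 1.** $T(x,2,n)\le4xn\log_2(8n)$.

*Proof.* Name the columns $0$ and $1$ so that $C(\star,1)=0$, and put $d(a)=C(a,0)-C(a,1)$. We may assume $d(\star)>0$, since otherwise $\star$ is always free. The response is a nondecreasing function of the sum of $d$ over the history. Call $a$ *negative* if $d(a)<0$.

First, if $s\le\ell$, the responses $b_s,\dots,b_{s+n}$ are not all $0$. Suppose they are. Skip $a_s$ and follow the rest of the sequence, replacing a negative letter by $\star$ whenever the new response is $1$. Replacements only increase $d$, so at each corresponding step after $s+n$ the new response is at least the old one. Up to $s+n$ this holds trivially. Hence no step becomes more expensive, and we obtain a shorter optimal sequence, a contradiction.

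Second, if $u\ge n$ and $b_{u+1}=1$, then $V_u\le V_{u-n}/2$. To see this, replay the last $n$ letters, with negative letters replaced by $\star$. The response stays $1$, and no letter costs more than it did before. Afterwards no negative letter remains, so repeating $\star$ is free. Thus $V_u\le V_{u-n}-V_u$.

If $t+n<\ell$, the first fact gives such a $u$ in $[t+n,t+2n]$. Otherwise $V_{t+2n}=0$. Lemma 1 applies with $R=2n$ and $D=2x$. ∎

### 3.2 Leader with Three Actions

Let $x=3$ and put $\Phi(p)=\min_b C_b\cdot p$. A *loop at $p$* is an interval $[s,t]$ with $t-s\ge n$ and $p_s=p_t=p$.

**Lemma 2.** *For a loop of cost $\delta=V_s-V_t$, either $\Phi(p)\le(n+2)^2\delta$ or $V_t\le n(n+1)\delta$.*

*Proof.* Every step satisfies
$$\Phi(p_u)-\Phi(p_{u-1})=c_u-e_u-g_u,$$
where $e_u=C(a_{u-n},b_u)\ge0$ and $g_u=C_{b_u}\cdot p_u-\Phi(p_u)\ge0$. Summing over the loop gives $\sum(e_u+g_u)=\delta$. So on the loop $c_u,e_u,g_u\le\delta$, and $\Phi$ varies by at most $\delta$.

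Assume $\Phi(p)>(n+2)^2\delta$. Call a letter *dear* for a column if its cost there exceeds $\delta$. No step of the loop writes or erases a letter that is dear for the current response. Since $\Phi>n\delta$, each history on the loop contains such a letter.

A dear letter of the first history is erased within $n$ steps, so the response must change. The closed walk of count vectors is therefore nonconstant, and it leaves each of its vertices at some step. That step exhibits two letters that are not dear. Hence each vertex has exactly one dear letter, its *type*, and at least two types occur.

If $q$ has type $a$, then $C(a,BR(q))\ge(\Phi(q)-n\delta)/n>(n+1)\delta$. Any $q'$ with $q'_a<q_a$ thus has
$$\Phi(q')\le\Phi(q)-C(a,BR(q))+n\delta<\Phi(q)-\delta.$$
So $q_a$ equals the minimum $\mu_a$ of that coordinate on the loop.

A step from type $a$ to another type $a'$ preserves coordinate $a$. It therefore ends at the unique vector with coordinates $\mu_a$ and $\mu_{a'}$. This vector has type $a'$, so the opposite change of type never occurs. The types must consequently run around a directed triangle.

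In particular, some step passes between the two types $a,a'\ne\star$, ending at a vector $q$ with $q_a,q_{a'}>0$. For each of $a$ and $a'$ we then have a column with only that letter dear and with value at most $\Phi(q)+\delta$ at $q$.

From this point repeat $\star$. At $q$ this costs at most $\delta$. At a later vector $q'\ne q$, let $\rho=\min(q'_a/q_a,\,q'_{a'}/q_{a'})\le1$. The vector $q'-\rho q$ is nonnegative, with $\star$-coordinate at least $1$. Hence
$$\rho\Phi(q)+C(\star,BR(q'))\le\Phi(q')\le\rho(\Phi(q)+\delta)+n\delta.$$
Each step costs at most $(n+1)\delta$, and after $n$ steps play is free. ∎

**Theorem 2.** *$T(3,y,n)=O(n^9\log(2n))$, uniformly in $y$.*

*Proof.* Since $T<3^n$, assume $n\ge9$. We first show that any history with count vector $p$ can be changed into any other with the same vector at cost at most $3n^2\Phi(p)$.

A vector $q$ supported on the letters of $p$ has $\Phi(q)\le n\Phi(p)$, and writing a letter present in $q$ costs at most $\Phi(q)$. View the history as $n$ cells that are overwritten cyclically. Choose one cell for each letter in the old history and one for each letter in the new history. Choose also a set $H$ of three further cells. Now make three passes:

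1. Put every letter of $p$ somewhere in $H$, and copy the other cells.
2. Write the new history outside $H$, and copy $H$.
3. Write the new history in $H$, and copy the other cells.

All letters of $p$ remain present throughout, which proves the claim.

There are $\nu=\binom{n+2}{2}$ count vectors. Any $R$ consecutive times before $\ell$ therefore contain at least $R/(n\nu)-1$ successive loops at some $p$. Here $\Phi(p)>0$, since otherwise copying the history forever would be free.

By the claim and optimality, these loops together cost at most $3n^2\Phi(p)$. So at most $3n^2(n+2)^2$ of them satisfy the first alternative of Lemma 2. Each of the others multiplies $V$ by at most $1-1/(n^2+n+1)$. Thus $V$ halves within $R=O(n^7)$ steps. Apply Lemma 1 with $D=3\nu$. ∎

### 3.3 Teammate with Three Actions

**Theorem 3.** *For all integers $r\ge2$ and $n\ge101$, there are a matrix with three columns and at most $r^{36}$ rows, and a history, from which every optimal sequence has length at least $r^{2n/5-27}$.*

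The history will encode a coloring of a cycle. Two columns allow it to change only locally, and the third detects a distant coloring. Put
$$k=2\lfloor(n-1)/5\rfloor\ge40,\qquad Q=2r^{12}.$$

The cycle has vertices $0,\dots,k-1$. Vertex $k-1$ takes a color in $\{0,1,2\}$, and the others take colors in $\mathbb Z_Q\cup\{\mathrm{on}\}$. A coloring $\chi$ is *legal* if all its edges are legal in the following sense.

- For $j<k-1$, the pair $(\chi_j,\chi_{j+1})$ is legal if $\chi_j=\mathrm{on}$, or if neither color is on and $\chi_j-r\chi_{j+1}$ is congruent modulo $Q$ to a *digit* in $[1-r,r-1]$.
- The pair $(\chi_{k-1},\chi_0)$ is legal unless $\chi_0=\mathrm{on}$ and $\chi_{k-1}\ne2$.

**Lemma 3.** *Start from the zero coloring and use only legal colorings. Recoloring one vertex at a time, one can turn on $k-1$ vertices. If each move recolors at most 11 cyclically consecutive vertices, turning on any vertex takes at least $r^{k-25}$ moves.*

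*Proof.* Pass through the colorings $\chi_j=\lfloor t/r^j\rfloor \bmod Q$ for $t=0,\dots,2r^{k-1}$, performing each increment from the highest affected vertex downward. All digits stay in $[-1,r-1]$. Then turn on $0,\dots,k-2$ in order.

For the lower bound, note that the vertices that are on form an initial segment. So vertices $11,\dots,k-1$ stay off up to and including the first move that turns a vertex on. Lift their colors to integers by $\tilde\chi_{k-1}=\chi_{k-1}$ and $\tilde\chi_j=r\tilde\chi_{j+1}+(\text{digit }j)$.

In one move the lifts change by amounts with $|\Delta_{k-1}|\le2$ and $|\Delta_j|+2\le r(|\Delta_{j+1}|+2)$. Also $Q$ divides $\Delta_j$ if $j$ is not recolored. Downward induction gives $|\Delta_j|<Q$ for all $j$, with $\Delta_j=0$ at the vertices not recolored. But $\tilde\chi_{11}$ starts at $0$ and exceeds $r^{k-12}$ when $\chi_{k-1}=2$. ∎

*Proof of Theorem 3.* Put $R=2k$ and $h=n-R$, so that $R/4+1\le h\le R/4+5$.

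**Step 1: the matrix.** Give each vertex $j<k-13$ the type $j\bmod13$, and give the last 13 vertices types of their own. Any 13 consecutive vertices have distinct types. The type of an edge is the ordered pair of its endpoint types. There are 27 edge types, and the type determines which color pairs are legal.

Assign distinct powers $\eta\ge200$ of $200$ to the pairs (vertex type, color), and put $\sigma=100\max\eta$. Give the edge types distinct *tags*, which are multiples of $10n\sigma$ summing to zero around the cycle. This is possible because the closing edge has a type of its own.

For a large number $\Omega$, the letters other than $\star$ have the following values $d$.

- *Ups* have $d=\Omega+2f$, where $f\in\{0,1,2,3\}$.
- *Flats* have $d\in\{-\sigma,0,\sigma\}$.
- *Downs* have $d=-\Omega+\mathrm{tag}+\eta(\chi')-\eta(\chi)+\kappa\sigma-\lambda$. There is one for each edge type, legal pair $(\chi,\chi')$, $\kappa\in\{-1,0,1\}$ and $\lambda\in\{0,\dots,6\}$. Here $\eta$ is taken at the respective endpoint types.

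A down is *marked* if $\chi=\mathrm{on}$. There are at most $8+567(Q+1)^2\le r^{36}$ rows. The *fine part* of a value is what remains after removing $\pm\Omega$ and the tag. Its magnitude is at most $2\sigma$.

Put $\Gamma=\max|\mathrm{tag}|+2\sigma$ and $\Theta=3n\Gamma$. The three columns are
$$C(a,+)=1+\max(-d(a),0),\qquad C(a,-)=1+\max(d(a),0),$$
$$C(a,0)=1+\frac{\Omega k+\Theta(k-3/2)}{n}-\Theta\,[a\text{ is marked}],$$
with $C(\star,0)=0$ and $C(\star,\pm)=3\Omega$.

Consider a history without $\star$, having $U$ ups, $D$ downs and total value $S$. Column $+$ is preferred to $-$ if $S>0$, and the reverse holds if $S<0$. The smaller of their totals is within $n\Gamma$ of $n+\Omega\min(U,D)$.

For large $\Omega$, column $0$ is therefore never the response when $\min(U,D)<k$. When $\min(U,D)=k$, it is the response exactly if at least $k-1$ letters are marked. Once it is the response, repeating $\star$ is free. All earlier steps have positive cost.

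**Step 2: a reference play.** Call ups and downs *slopes*, and number them by $\mathbb Z$ in order of writing. Slope $2j$ is an up belonging to vertex $j\bmod k$. Slope $2j+1$ is a down belonging to the following edge.

Let slope $i$ be written at time $t_i$ and be followed by $h_i$ flats, which form *gap* $i$. Even gaps are *peaks*. A peak is *open* if it contains a flat and *closed* otherwise.

In the reference play, $h_i$ has period $R+1$ and sums to $h$ over a period. On $0\le i\le R$ it is positive exactly at the multiples of $4$. Thus $t_{i+R+1}=t_i+n+1$. Since $h_{i-qR}=h_{i+q}$, every peak $i$ has a least $q\in\{0,1,2,3\}$ for which peak $i-qR$ is open. Put $f_i=3-q$.

Perform the single-vertex recolorings of Lemma 3 in order, each at an open peak of the relevant vertex. Let $\eta_i$ be the $\eta$-value of that peak's vertex after any recoloring at peak $i$. Choose letters as follows.

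- Up $i$ has parameter $f_i$.
- The first flat of a gap is $-\sigma$ in even gaps and $\sigma$ in odd gaps. The other flats are $0$.
- Down $i+1$ carries the colors at peaks $i$ and $i+2$, with $\lambda=f_i+f_{i+2}$ and $\kappa=[h_i>0]-[h_{i+1}>0]$.

Up to a constant, the running sum of fine parts then goes from $\eta_i-f_i$ to $\eta_i+f_i$ across up $i$. The history just before slope $j$ consists of the letters strictly between slopes $j-R-1$ and $j$, so its tags and its terms $\pm\Omega$ cancel. The values of $S$ just before up $i$ and down $i+1$ are thus, respectively,
$$(\eta_i-\eta_{i-R})\pm\bigl(f_{i-R}-f_i+\sigma[h_i>0]\bigr).$$
At a closed peak these equal $\pm1$, and at an open peak $\sigma$ determines their signs. So, until column $0$ appears, ups meet column $+$ and downs meet column $-$.

Start at a closed peak, with all earlier colors zero. The reference play reaches column $0$ at a cost bounded independently of $\Omega$.

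**Step 3: open peaks are limited.** Consider an optimal play until column $0$ first appears, and extend it into the past by the reference play. For large $\Omega$ it writes no $\star$, writes ups only against $+$, and writes downs only against $-$. Thus writing an up requires $U\ge D$, and writing a down requires $D\ge U$. Hence $\min(U,D)$ never increases, and so it equals $k$ throughout.

Call a time *balanced* if $U=D=k$. Up to the last balanced time, the slopes alternate and
$$t_{i-R-1}+n<t_i\le t_{i-R}+n.\tag{1}$$
Indeed, suppose that the oldest slope at a balanced time is an up; the other case is symmetric. An up must be written no later than its erasure. If a down is written first, then $D>U$ prevents this, and $U$ falls below $k$. If two ups are written by then, $U>D$ persists until the next down is erased, and $D$ falls below $k$. Neither deviation permits another balanced time.

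We consider only peaks completed by the last balanced time. By (1), the histories just before up $i$ and down $i+1$ are balanced and contain the same downs. The first has $S\ge0$ and the second has $S\le0$. Their common tag total is therefore zero. Consequently a down between two peaks has the same edge type as the down it replaces.

At a closed peak $i$, (1) gives $t_i=t_{i-R}+n$. Exchanging one up for another thus changes the response from $+$ to $-$. Hence $f_i<f_{i-R}$, and $|S|\le6$ at that peak.

Since $f$ has four values, for every peak $i$ some peak $i-qR$ with $0\le q\le3$ is open. Put $A(i)=t_i-i$. By (1), $A(i+R)\le A(i)+h\le A(i+R+1)$, so
$$A(i+1+q)\ge A(i+1-qR)+qh>A(i-qR)+qh\ge A(i).$$
Thus any four consecutive gaps beginning at a peak contain a flat.

If 12 consecutive peaks were open, the $R$ gaps ending at the last of them would contain at least $12+(R/4-6)>h$ flats. This contradicts $A(i+R)\le A(i)+h$. At most 11 open peaks therefore separate successive closed peaks.

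**Step 4: the coloring changes locally.** We claim that at each closed peak the downs in the history describe one legal coloring. This holds initially.

Between successive closed peaks, at most 12 consecutive downs and at most 12 ups are replaced, and the tags are preserved. Since $|S|\le6$ at both peaks, the change in the total of the $\eta$-terms is congruent modulo $\sigma$ to a number of magnitude at most $12+72+72=156$. This change is a multiple of $200$, of magnitude at most $48\max\eta$. It is therefore zero.

The vertices involved have distinct types, and a nonempty signed sum of distinct powers of $200$ is nonzero. So adjacent new downs agree on their common vertex, and the two outer colors are unchanged. This is a move as in Lemma 3, which proves the claim.

From the last closed peak to the last balanced time, at most 12 downs are written. After that, either $U>D$ throughout and no down is written, or $D>U$ throughout and no up is erased. The latter lasts at most $h+1$ steps. As $h+13<k-1$, a marked down was already present at the last closed peak. Lemma 3 gives length at least $r^{k-25}\ge r^{2n/5-27}$. ∎

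### 3.4 Leader with Four Actions

**Theorem 4.** *There are absolute constants $y_0$ and $c>0$ such that, for all sufficiently large $n$, some $4\times y_0$ matrix has a history from which every optimal sequence has length at least $2^{cn}$.*

*Proof.* We describe a reference play that runs a binary counter while visiting a bounded number of count vectors. We then choose columns that force an optimal play to run the same counter.

**Step 1: the counter.** Let $N\ge4$, with $N\equiv1\pmod3$, be a parameter fixed below. Put $u_0=u_{-N}=\#$, and $u_i=0$ for the other negative $i$. For $i\ge1$ let $u_i=\psi(u_{i-N},u_{i-N-1})$, where
$$\psi(u,v)=(u\bmod2)+[v\in\{2,\#\}]\qquad(u\in\{0,1,2\}),$$
$\psi(\#,2)=\mathrm{halt}$, and $\psi(\#,v)=\#$ otherwise.

The number $\sum_{j=1}^{N-1}2^{j-1}u_{rN+j}$ is $0$ for $r=-1$. It grows by one with $r$ until its top digit is $2$, which produces halt. So the first index $I$ with $u_I=\mathrm{halt}$ exists, and $I\ge2^{N-1}$.

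Assign distinct powers of $4$, each at least $4$, to all quadruples consisting of a residue modulo $3$ and three counter symbols. Give the largest powers to those whose first counter symbol is halt. Let $\eta_i$ be the power assigned to $(i\bmod3,u_i,u_{i-N},u_{i-N-1})$.

Let $J$ be 100 times the largest power, and put $K=16J$. Both are absolute constants. Take the largest $N\le n/(8K^2)$ with $N\equiv1\pmod{(4J)!}$, so that $N=\Theta(n)$. Put $G=n-N(4K-1)$, so that $G\ge n/2\ge4K^2N$.

The *class* of $i$ is $(i-I)\bmod3$. Let $\zeta_i=3,-1,-2$ in classes $0,1,2$ respectively, and define
$$\begin{aligned}
z_i&=8J+J\zeta_i+\eta_i-\eta_{i-1},\\
s_i&=z_{i-N+1}+\dots+z_i=8JN+J\zeta_i+\eta_i-\eta_{i-N},\\
v_i&=s_{i-1}+z_i=8J(N+1)-J\zeta_{i+1}+\eta_i-\eta_{i-N-1}.
\end{aligned}$$
These are multiples of $4$. Moreover $5J\le z_i\le12J$, and $s_i<s_I$ for $0\le i<I$.

**Step 2: the reference play.** The letters are $\star,\alpha,\beta,\gamma$. Define
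$$w(z)=\beta^2\alpha^{(K-z)/2}\gamma^{(K-z)/2-1}\beta^{z-2}\gamma,\qquad B_i=\star^{G_i}\alpha^K\,w(z_i)\,\gamma^{K-1},$$
where $G_i=G$ if $i\equiv I+1\pmod N$, and $G_i=K$ otherwise. For $1\le i\le I$, *round* $i$ changes the history from $B_{i-N}\cdots B_{i-1}\star^K$ to $B_{i-N+1}\cdots B_i\star^K$. The initial history is the one at the start of round 1.

For words or count vectors, put
$$X=2p_\star,\qquad Y=2p_\alpha+p_\beta,\qquad Z=p_\beta+2p_\gamma.$$
Their totals over $N$ consecutive blocks are $X_0=2(G+K(N-1))$, $Y_0=3KN$ and $Z_0=(3K-2)N$. The excesses $(\xi,\omega,\tau)=(X-X_0,Y-Y_0,Z-Z_0)$ of a history sum to $2K$. Call $p_\beta$ its *height*. Each round has three phases.

| Phase | Holds before each step | Erases | Writes |
|---|---|---|---|
| $Z$ | $\tau=0<\xi$ | $\star^{G_i}$ | $\star^{G_i-K}\alpha^K$ |
| $X$ | $\xi=0<\omega$ | $\alpha^K$, then $w(z_{i-N})$ without its last letter | $w(z_i)\gamma^{K-1}$ |
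| $Y$ | $\omega=0<\tau$ | $\gamma^K$ | $\star^K$ |

In phase $X$, the height as a function of $\tau$ is
$$\begin{cases}
\max\{s_{i-1}+\min(\tau,2),\ v_i-\max(K-2-\tau,0)\},&0\le\tau\le K,\\
\min\{v_i-\min(\tau-K,2),\ s_i+2K-\tau\},&K\le\tau\le2K.
\end{cases}\tag{2}$$
We will use the following consequence of the form of $w(z)$.

(P) In phase $X$, $\tau=K-1$ never occurs. At $\tau=K-4,K,K+1,K+2$, the heights are $2,0,3,2$ modulo $4$, respectively.

Let $g$ be the count vector after round $I$. Then $g_\alpha-g_\gamma=N$, and $2g_\alpha\equiv-(3J+\eta_I-\eta_{I-N})\pmod N$. The number in parentheses lies in $(0,4J)$, so $\gcd(g_\alpha,g_\gamma)=1$. Also $2KN\le g_\alpha+g_\gamma\le3KN$.

The *gate* consists of the vectors obtained from $g$ by changing between $0$ and $K$ copies of $\star$ into $\beta$. The *track* consists of the gate and all vectors visited in rounds $1,\dots,I$. Its size is bounded by an absolute constant, because the excesses and $p_\beta-8JN$ are bounded.

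Up to a constant, $p_\alpha+p_\gamma$ equals $-\xi/2-p_\beta$. On the track it is minimized exactly at the gate, and before the last $Y$ phase it exceeds that minimum by at least $4$. A step along the track can therefore enter the gate only from a vector of the last $Y$ phase.

**Step 3: the matrix.** A column is a linear form in $p$, where a constant $a$ stands for $a(p_\star+p_\alpha+p_\beta+p_\gamma)/n$. We use three groups of forms.

- The *working forms* are $\bar X=X/X_0$, $\bar Y=Y/Y_0$, $\bar Z=Z/Z_0$ and $E=(p_\alpha+p_\gamma)/(g_\alpha+g_\gamma)$.
- The *guards* are $p_\beta$, $p_\alpha+p_\beta/(3n)$, $p_\gamma+p_\beta/(3n)$ and $E_\pm=E\pm\kappa(g_\gamma p_\alpha-g_\alpha p_\gamma)$.
- The *terminal forms* are $2p_\star$ and $W=2(p_\alpha+p_\beta+p_\gamma)$.

Choose $\kappa>0$ so small that $E_\pm$ have nonnegative coefficients, and exceed $1$ or $\bar X$ at every count vector where $E$ does. Choose $\theta>0$ so small that a guard lying strictly below a working form still does so after adding $\theta$.

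Let $\Psi$ be the minimum of the working forms, the guards plus $\theta$, and the terminal forms. It equals $1$ on the track.

For $q$ on the track, let $F_q$ be $E$ at the gate, and otherwise $\bar X$, $\bar Y$ or $\bar Z$ according to the phase. For $q$ off the track but one step from it, with $\Psi(q)=1$, let $F_q$ be the constant $1$. The columns are
$$F_q+\delta\bigl(3n^2+q\cdot q-2q\cdot p\bigr)\ \text{ for these }q,\qquad \text{each guard}+\theta,\qquad 2p_\star+\delta,\qquad W.$$
Their number is at most an absolute constant $y_0$, and we pad with duplicates. The only zero entry is that of $\star$ in $W$.

The *base* of a column is its value at $\delta=0$. A step is *cheap* if the written letter has coefficient zero in the base of the response. Columns with base $1$ or guard${}+\theta$ allow no cheap step, and we call them *traps*. For small $\delta>0$ the following hold.

1. Wherever $\Psi\le1$, the base of the response attains $\Psi$. Hence a cheap step never increases $\Psi$. It decreases $\Psi$ if the erased letter has a positive coefficient in that base.
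2. On the track the response has base $F_q$, since $q\cdot q-2q\cdot p$ is uniquely minimized at $q=p$. One step off the track, if $\Psi=1$, the response is a trap.
3. If $p_\star=0$, the response is $2p_\star+\delta$, so cheap steps never restore $\star$.

In particular, the reference rounds are cheap. Continue them by writing $\beta^{n-K}$ and then $\star$ forever. We check that this is cheap too.

The first $G$ erased letters are copies of $\star$, and the first $K+1$ vectors form the gate. After $j$ steps, with $K<j<n-K$, we have $\bar X<1$, and we claim that $\bar X$ is the unique minimal base. For $j\le G$ this is clear, since all other forms are at least $1$.

For $j>G$ we have $p_\beta\ge G$, so $\bar Y,\bar Z>1$. Also $p_\gamma\ge1$ and $p_\star\le K+p_\alpha$, so
$$\bar X\le K(p_\alpha+p_\gamma)/G<E.$$
The first three guards are at least $1$ unless $p_\alpha=0$, and then $\bar X\le K/G<1/6\le p_\beta/(3n)$. This proves the claim.

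From $\star^K\beta^{n-K}$ onward the minimal base is $E=0$, until the history is $\star^n$ and the response is $W$. The whole play thus costs $O(\delta)$ as $\delta\to0$. For small $\delta$, every optimal play is therefore cheap and reaches $\star^n$, paying a positive cost at every earlier step.

**Step 4: the gate cannot be avoided.** We show that an optimal play meets base $E$ while $\Psi>0$. Suppose not.

While $\Psi>0$, the letter $\star$ is then written only under $\bar Y$ or $\bar Z$. After such a step, either the vector is unchanged, or $\bar X$ strictly exceeds that form. So the next letter is not $\beta$. The initial history has no factor $\star\beta$, and its response has base $\bar Z$. Hence this factor is absent up to and including the first vector $p$ with $\Psi(p)=0$.

Let $p'$ precede $p$. The response at $p'$ has a working base, whose positive value is at least $1/(2n)$. By the first three guards, it is impossible that $p'_\beta\le1$ while one of $\alpha,\beta,\gamma$ is missing from $p'$. This excludes $Y(p)=0$ and $Z(p)=0$. Fact 3 gives $p_\star>0$, so $E(p)=0$.

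The history at $p$ thus uses only $\star$ and $\beta$, and must end in $\star$. So the base at $p'$ is $\bar Y$ or $\bar Z$. But $p'_\alpha+p'_\gamma\le1$, which forces $p'_\beta\ge2$ and
$$\bar Y(p'),\ \bar Z(p')\ge\frac{2}{3KN}>\frac1{2KN}\ge E(p'),$$
a contradiction.

Where the base is $E>0$, the guards $E_\pm$ force $(p_\alpha,p_\gamma)$ to be proportional to $(g_\alpha,g_\gamma)$. Coprimality gives $E\ge1$. So $\Psi=1$ up to that time. By fact 2, the play reaches the gate and stays on the track until then.

**Step 5: the counter cannot be skipped.** We prove by induction that the play passes through histories $B'_{i-N}\cdots B'_{i-1}\star^K$, for $i=1,\dots,I$, before reaching the gate. Each has the same count vector as the corresponding reference history. Each block has the form $B'_j=Pw\gamma^{K-1}$, where:

- $P$ is a word in $\star,\alpha$ beginning with $\star$, and $Y(B'_j)=3K$;
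- $w$ is a word in $\alpha,\beta,\gamma$ that has $z_j$ copies of $\beta$ and does not end in $\gamma\gamma$;
- $Y(w)\le K=Z(w)$.

This holds for $i=1$. Suppose it holds for some $i<I$, and let $Pw\gamma^{K-1}$ be the oldest block. By fact 1, only letters with base coefficient zero can be written or erased.

*Phase Z* uses only $\star$ and $\alpha$, and ends when $\xi=0$. It therefore ends within $P$ and writes at least $K$ copies of $\alpha$.

*Phase X* does not use $\star$, and ends when $\tau=2K$. A step erasing $\alpha$ changes $(\tau,p_\beta)$ by $(0,0)$, $(1,1)$ or $(2,0)$. By (P), such steps cannot take $\tau$ past $K$. So the rest of $P$ consists of copies of $\alpha$, and the word $w'$ written over it has $Z(w')\le K$.

Each later step of the phase raises $\tau$ by $Y(\text{erased})-Y(\text{written})$. The phase must end before the next $\star$ is erased. Since $Y(w)\le K$, this forces $Z(w')=Y(w)=K$. It also forces every letter written after $w'$ in this phase to be $\gamma$. The phase ends on erasing the last letter of $w$ other than $\gamma$. By (P), $w'$ does not end in $\gamma\gamma$.

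The play has thus moved, with $\tau$ nondecreasing, from $(0,s_{i-1})$ through some $(K,v_j)$ to some $(2K,s_l)$, where $1\le j,l\le I$ and
$$v_j-s_l=z_{i-N}=v_i-s_i.\tag{3}$$
The next table gives the heights in (2) in units of $J$, up to an error of $1/100$. We subtract $8JN$ at the ends and $8J(N+1)$ in the middle.

| Class | $\tau=0$ | $\tau=K$ | $\tau=2K$ |
|---|---|---|---|
| 0 | −2 | 1 | 3 |
| 1 | 3 | 2 | −1 |
| 2 | −1 | −3 | −2 |

The graphs (2) are 1-Lipschitz, and raising both endpoints by at least $J/2$ raises a graph by at least $J/2$. One step cannot cross such a gap. On $[0,K]$, class 1 is separated from the others, so $j$ has class 1 exactly if $i$ does. On $[K,2K]$, class 2 is separated from the others, so $l$ has class 2 exactly if $j$ does.

If $i$ has class 1, the possible class pairs for $(j,l)$ are $(1,1)$ and $(1,0)$, with differences $3$ and $-1$. Otherwise they are $(0,0)$, $(0,1)$ and $(2,2)$, with differences $-2$, $2$ and $-1$. Hence (3) forces $j\equiv l\equiv i\pmod3$, and it reduces to
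$$(\eta_j-\eta_l)+(\eta_{l-N}-\eta_{i-N})-(\eta_{j-N-1}-\eta_{i-N-1})=0.$$
The three brackets involve different residues, hence different powers of $4$, so each vanishes. It follows that $u_{l-N}=u_{i-N}$ and $u_{l-N-1}=u_{j-N-1}=u_{i-N-1}$. The recurrence gives $u_l=u_i$, so $\eta_j=\eta_l=\eta_i$. Thus $s_l=s_i\ne s_I$, and $w'$ has $z_i$ copies of $\beta$.

*Phase Y* uses only $\star$ and $\gamma$. It must raise $\xi$ to $2K$ before erasing an $\alpha$ of the next block. This requires replacing $K$ copies of $\gamma$ by $\star$, and at most $K$ are available. So $w$ ends in exactly one $\gamma$, and the phase writes $\star^K$. Since $|w|=(Y(w)+Z(w))/2=K$, phase $X$ wrote $w'\gamma^{K-1}$.

Finally, the new block has $Y=3K$, because $Y=Y_0$ at both ends of the round. Its initial part contains at least $K$ copies of $\alpha$, so $Y(w')\le K$. This completes the induction.

Every optimal play therefore performs at least $I-1\ge2^{N-1}-1$ rounds of positive cost, and $N=\Theta(n)$. ∎

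The four theorems, monotonicity, and $T<x^n$ give the classification.

**Corollary 1.** *Fix $x$ and $y$. If $x\le3$ or $y\le2$, then $T(x,y,n)$ is polynomially bounded in $n$. If $x\ge4$ and $y\ge3$, then $T(x,y,n)=2^{\Theta(n)}$, except possibly for the finitely many pairs with both $x<2^{36}$ and $y<y_0$. Moreover, $T(x,y,n)=x^{\Theta(n)}$ uniformly for $x\ge2^{36}$, $y\ge3$ and $n\ge101$.*

### 3.5 Teammate Non-Determinism

Suppose that Agent B chooses a uniformly random column with probability $\epsilon<1$. As in [1], costs are then computed from the expected payoffs
$$M'(a,b)=(1-\epsilon)M(a,b)+\frac{\epsilon}{y}\sum_{b'}M(a,b').$$
The matrices $M$ and $M'$ have the same best responses, and Agent B's random choices do not affect the history. The map $M\mapsto M'$ is a bijection, since it preserves row means and scales deviations from them by $1-\epsilon$. The worst-case length is therefore the same for every $\epsilon<1$, and all our bounds carry over.

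## 4 Related Work

The model, the tight bound for memory one, and the linear conjecture are due to Stone, Kaminka and Rosenschein [1]; see also the journal article [2]. Agmon and Stone [3] study leading several teammates, where the best joint action may be unreachable.

Other work concerns optimization against a learner with its own payoffs. Assos, Dagan and Daskalakis [4] prove hardness of optimizing against fictitious play. Ahmadi, Blum, Chakarov and Dutz [5] give algorithms against learners that use action counts, including an exact algorithm exponential in the memory. They also construct general-sum games in which short repeating cycles perform poorly against a learner with unlimited memory. Those games have growing numbers of actions, whereas our lower bounds use common payoffs and fixed dimensions.

Section 3.3 is closest in spirit to Wrochna's work [6], which shows that recoloring a cycle under fixed local constraints is PSPACE-complete. Labeling positions by residues and encoding local rules by overlapping tuples are devices that appear there, and we use both. In our setting the local constraints must themselves be enforced by a teammate that sees only action counts.

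## 5 Conclusion and Future Work

We have shown that optimal leading takes polynomially many steps in the memory when the leader has at most three actions or the teammate has at most two. Neither number can be increased, even when the other dimension is a sufficiently large constant.

Finitely many shapes remain unclassified, beginning with $4\times3$, and the constants in our constructions are large. We also do not know the true orders of growth in Theorems 1 and 2. In particular, it is open whether $O(n)$ steps always suffice for a teammate with two actions.
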